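# A Solvable Example with a Sharp Step Threshold for History-Based Samplers in Masked Discrete Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Samplers for discrete flow matching (DFM) can reuse earlier network outputs at no extra cost. The TR-CIE sampler of Fu and Fan does so, and its authors ask whether it uniformly improves on Euler in terminal error. We construct a family of targets on which the possible gain can be determined. The tokens interact weakly along a random graph of diverging degree, with total correlation $I$ nats per token. We consider masked DFM with the exact denoiser, and let the sequence length tend to infinity with $I$ and the number of steps $N$ fixed. We allow every sampler that never revises a token and draws the tokens of each step independently given the past.

If $N\log N<I$, the total variation error of every such sampler tends to one, whatever its grid, memory or knowledge of the target. Write $I=\lambda N\log N$, fix $\lambda$, and let $N$ grow. For $\lambda>1$, the least per-token forward and reverse KL divergences are asymptotic to $(\sqrt\lambda-1)^2\log N$ and $(\lambda-1)\log N$, and Euler attains both. For $\lambda<1$, a one-evaluation logit rule tuned to the interaction strength has reverse KL divergence $O(\log^3N/N)$ for the whole sequence. The optimal number of steps is therefore $(1+o(1))I/\log I$. TR-CIE, with zero floor and bounded step ratios, gains no constant factor over Euler for any fixed $\lambda\ne1$.

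## 1 Introduction

Discrete flow matching generates a sequence of tokens by simulating a continuous-time Markov chain (Gat et al., 2024). A practical sampler updates many tokens after each network evaluation. These tokens are drawn independently, so part of the dependence in the data is lost. The loss is largest when the number of function evaluations (NFE) is small.

Fu and Fan (2026) proposed the Time-Reparameterized Cumulative Intensity Extrapolation (TR-CIE) sampler for this regime. It uses a logarithmic clock and combines the current network output with the cached previous one. They prove a first-order KL bound and report large gains in generative perplexity at comparable unigram entropy. They leave open whether the terminal error is uniformly smaller than Euler's, and how harmless the clamping of negative intensities is at low NFE.

We ask how much any use of history can achieve with a given number of steps. A history-based rule compensates for dependence lost within a step by adding dependence between steps. The two errors cancel only after averaging over the random generation order. If the order can be detected from the sample, the cancellation fails. We give an example in which this detection problem has a sharp threshold, and show that the same threshold binds every factorized sampler.

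### 1.1 Related Work

**Solvers and Factorization Error.** Barrio et al. (2015) studied multistep $\tau$-leaping for chemical kinetics, and Ren et al. (2025) gave second-order solvers for discrete diffusion. Li and Cai (2025), Lavenant and Zanella (2025) and Chen et al. (2025) bound or characterize the KL error of masked diffusion averaged over the generation order. Dmitriev et al. (2026) prove adaptive guarantees, and a lower bound specific to $\tau$-leaping with uniform noise. On our example the order-averaged error shows no transition (Remark 4.7).

**Lower Bounds for the Output Law.** Feng et al. (2025), Wen et al. (2026) and Wu (2026) prove lower bounds for samplers that draw tokens from the exact conditional marginals. Wu also shows that mixing over orders can greatly reduce the number of rounds. Extrapolation changes the laws from which tokens are drawn, so it falls outside these results. The query lower bounds of Anari et al. (2024) and Chen and Wang (2026) allow general algorithms, but rely on hiding the target. Our bound allows arbitrary token laws and a known target.

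**Sharpening and Perplexity.** The closest sampling result is due to Amin et al. (2026). They isolate the gain from mixing over orders, and show that a suitable temperature makes parallel sampling of two correlated bits exact. Our upper bound uses their temperature on every edge of a graph. We determine when this repair still works although each token has many partners and only one reveal time. That generative perplexity can misrank samplers is known (Tang et al., 2026; Pynadath et al., 2026).

**Planted Partitions.** Our upper bound adapts the conditional second moment method of Banks, Moore, Neeman and Netrapalli (2016) and Banks, Moore, Vershynin, Verzelen and Xu (2018). The latter paper finds the sharp constant for a Gaussian planted partition with many classes, by conditioning on the noise. We use that idea for sparse signed observations. The link to samplers, the matching converse for all factorized samplers and the optimality of Euler are, to our knowledge, new.

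### 1.2 Contributions

Our results concern masked DFM with the exact denoiser, the targets of Section 3 and the factorized samplers of Section 2.2.

- We prove a lower bound for all such samplers and match it. The optimal number of steps for small total variation error is $(1+o(1))I/\log I$.
- When $I/(N\log N)$ is a constant above one, we find the optimal KL error to leading order in both directions. Euler attains it.
- When this constant is below one, vanishing per-token error is possible. TR-CIE with zero floor and bounded step ratios still has at least Euler's error to leading order. If the constant exceeds $2/3$, applying its coefficients to logits improves perplexity but multiplies the KL error by $\Omega(N)$.

### 1.3 Notation

Sequences lie in $\mathcal S^D$, with $V=|\mathcal S|$. We write $x^d$ for a token and $x_B$ for the tokens in $B\subseteq[D]$. The target is $p$, the output law of a sampler is $q$, and logarithms are natural. For $0<\alpha<1$, put $\mathcal A_\alpha(p,q)=\sum_xp(x)^\alpha q(x)^{1-\alpha}$.

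Throughout, $N\ge2$. Unless another limit is named, $o(\cdot)$ and $O(\cdot)$ refer to $D\to\infty$ with $N$ and $I$ fixed.

## 2 Preliminaries

### 2.1 Masked Discrete Flow Matching

The chain starts from the fully masked state. For a schedule $\kappa_t$, use the clock $\tau=-\log(1-\kappa_t)$. If $A$ is the revealed set, a masked coordinate $d$ takes the value $s$ with intensity
$$g^d(s;x_A)=p(x^d=s\mid x_A).$$
Revealed tokens stay fixed. The exact denoiser $g$ does not depend on time (Ou et al., 2024). We write $g_n^d$ for its output at step $n$.

### 2.2 Factorized Samplers

An $N$-step sampler reveals disjoint, possibly empty batches $B_0,\dots,B_{N-1}$ that cover $[D]$. Its *schedule* $U$ is defined by $U_d=n$ for $d\in B_n$. Let $H_n$ list the earlier batches and their values. The sampler is *factorized* if
$$q(x,U)=\prod_{n=0}^{N-1}\Big[\pi_n(B_n\mid H_n)\prod_{d\in B_n}\nu_n^d(x^d\mid H_n,B_n)\Big].\tag{1}$$
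The kernels $\pi_n$ and $\nu_n^d$ are arbitrary and may depend on $p$. They can therefore use all cached outputs, nonlinear rules, adaptive grids and extra evaluations.

### 2.3 Standard Sampling Algorithms

**Euler.** At step $n$, each masked coordinate is revealed independently with probability $1/(N-n)$ and drawn from $g_n^d$. The $U_d$ are then independent and uniform. We denote the output law by $q^{\rm Eu}$.

**TR-CIE.** We take the floor $\varepsilon_0=0$, which performs best in the sweep of Fu and Fan, and no upper cap. With step ratio $r_n$ and $r_0=0$, a revealed token has law
$$\nu_n^d\ \propto\ \big[(1+\tfrac{r_n}2)g_n^d-\tfrac{r_n}2g_{n-1}^d\big]_+ .\tag{2}$$
The step lengths and the Poisson collision rule determine $\pi_n$. We let the last step fill all remaining masks from (2), so that the sampler has the form (1). A uniform $\tau$-grid has $r_n\le1$. The two-evaluation variant TR-CIE-Exact draws from $g_n^d$, which is (2) with $r_n=0$.

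## 3 Method

**Target Family.** Let $G=([D],E)$ be a graph and let $0<\rho\le1/2$. Each token holds one sign for each incident edge. We pad with independent fair signs so that all tokens have the same length. Let $Y_e$ be the product of the two signs on the edge $e$, and set
$$p(x)=V^{-D}\prod_{e\in E}(1+\rho Y_e).\tag{3}$$
Under $g^d$ the signs of token $d$ are independent. A sign has mean $\rho$ times its partner if the partner is revealed, and mean zero otherwise. Revealing one token thus multiplies the intensities of every other token by factors in $[1-\rho,1+\rho]$.

Fix $I>0$. We include each edge independently with probability $c/D$, where
$$c=c_D\to\infty,\qquad c\le D,\qquad \rho^2=4I/c.\tag{4}$$
The total correlation of $p$ is $|E|(\rho^2/2+O(\rho^4))$, which is $(I+o(1))D$ with high probability. If $c=o(\log D)$, then with high probability the maximum degree is $o(\log D)$, so $V=D^{o(1)}$.

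**Anchored Extrapolation.** This sampler extrapolates logits away from the first output:
$$\nu_n^d\propto\frac{(g_n^d)^{1+\gamma}}{(g_0^d)^{\gamma}},\qquad \tanh\big((1+\gamma)\operatorname{artanh}\rho\big)=\frac{\rho N}{N-1}.\tag{5}$$
For large $D$, the exponent $\gamma$ is well defined and equals $1/(N-1)+o(1)$. The sampler uses $\rho$ but does not need to know $G$. On our targets $g_0^d$ is uniform, so (5) amounts to the temperature change of Amin et al. (2026, Proposition 2).

> **Algorithm 1: Anchored extrapolation, with output law $q^\star$**
>
> 1. Start from the fully masked state.
> 2. For $n=0,\dots,N-1$:
>    - Evaluate $g_n$, and cache it if $n=0$.
>    - Select each masked coordinate independently with probability $1/(N-n)$.
>    - Draw the selected tokens independently from (5).

**Logit Adams–Bashforth.** A natural way to avoid the clamp in (2) is to apply the same coefficients to logits. Let $q^{\rm AB}$ use Euler's schedule and $\nu_n^d\propto(g_n^d)^{3/2}(g_{n-1}^d)^{-1/2}$, with $g_{-1}=g_0$.

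## 4 Theoretical Analysis

This section gives the threshold and then locates each sampler relative to it. Proofs are in Appendix B.

**Assumptions.** The denoiser is exact and the target is (3). Theorem 4.1 holds for every graph. The other results assume (4), and $\mathbb E_G$ averages over the graph. Define the per-token forward error, reverse error and log-perplexity gap by
$$\mathsf F(q)=\frac{\mathbb E_G\mathrm{KL}(p\|q)}D,\qquad \mathsf R(q)=\frac{\mathbb E_G\mathrm{KL}(q\|p)}D,\qquad \mathsf P(q)=\frac{\mathbb E_G[\mathbb E_p\log p-\mathbb E_q\log p]}D .$$

### 4.1 The Step Threshold

Let $M(U)$ be the number of edges with both endpoints in the same batch.

**Theorem 4.1.** *Let $J=\rho^2\min_UM(U)/(2D)$, with the minimum over all $N$-step schedules. If $J>\log N$, every factorized $N$-step sampler satisfies*
$$\mathrm{KL}(p\|q)\ge D\big(\sqrt J-\sqrt{\log N}\big)^2,\qquad \mathrm{KL}(q\|p)\ge D(J-\log N),$$
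$$1-\mathrm{TV}(p,q)\le\exp\Big(-\frac{D(J-\log N)^2}{4J}\Big).$$
*Under (4), $J\to I/N$ in probability.*

**Theorem 4.2.** *For each $\lambda\in(0,1)$ there is $N_0(\lambda)$ with the following property. Suppose that either*

- *(a) $2I<N\log N-N+1$, or*
- *(b) $N\ge N_0(\lambda)$ and $I\le\lambda N\log N$.*

*Then $\mu=4I/(N-1)^2<1$, and*
$$\limsup_{D\to\infty}\ \mathbb E_G\mathrm{KL}(q^\star\|p)\le(N-1)^2\sum_{j\ge3}\frac{\mu^j}{2j}.\tag{6}$$
*In case (b), the right side is at most $22I^3/(N-1)^4$, which is $O(\log^3N/N)$ as $N\to\infty$.*

The divergence in (6) is for the whole sequence. We call $(N,I)$ *admissible* if it satisfies (a), or satisfies (b) for some $\lambda<1$.

**Corollary 4.3.** *Fix $\varepsilon\in(0,1)$. Let $N^\star(I)$ be the least $N$ for which some factorized $N$-step samplers achieve $\limsup_D\mathbb E_G\mathrm{TV}(p,q)\le\varepsilon$. Then*
$$N^\star(I)=(1+o(1))\frac I{\log I}\qquad\text{as }I\to\infty .$$

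### 4.2 Euler and Cached Extrapolation

**Theorem 4.4.** *Euler has $\mathsf P(q^{\rm Eu})\to2I/N$. Moreover:*

*(i) Fix $\lambda>1$ and $\varepsilon>0$, and put $I=\lambda N\log N$. For all sufficiently large $N$,*
$$\limsup_D\mathsf F(q^{\rm Eu})\le\big((\sqrt\lambda-1)^2+\varepsilon\big)\log N,\qquad \limsup_D\mathsf R(q^{\rm Eu})\le(\lambda-1+\varepsilon)\log N .$$

*(ii) If $(N,I)$ is admissible, then $\mathsf F(q^{\rm Eu})$ and $\mathsf R(q^{\rm Eu})$ both tend to $I/N^2$.*

Theorem 4.1 gives the quantities in (i), with $\varepsilon=0$, as lower bounds for every factorized sampler. In that regime no reparameterization or use of history improves Euler's leading constant.

In regime (ii) the per-token error can be removed entirely. The next theorem shows that (2) removes almost none of it when $N$ is much smaller than $I$.

**Theorem 4.5.** *Consider any factorized sampler with token laws (2), where $0\le r_n\le r$. Put $b=\sqrt{2\log(1+r/2)}$ and assume $I>b^2N$. Then $\mathbb E_G\mathrm{TV}(p,q)\to1$, and*
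$$\min\{\mathsf F(q),\mathsf R(q)\}\ge\frac I{N^2}\Big(1-b\sqrt{N/I}\Big)^2-o(1),\qquad \mathsf P(q)\ge\frac{2I}N\Big(1-b\sqrt{N/I}\Big)-o(1).$$

A uniform $\tau$-grid has $b<1$, so on that grid TR-CIE fails in total variation for every $N\le I$.

**Theorem 4.6.** *Every token is uniformly distributed under each of $p$, $q^{\rm Eu}$, $q^{\rm AB}$ and $q^\star$. We have $\mathsf P(q^{\rm AB})\to2I/N^2$ and $\mathsf P(q^\star)=0$. If $J'=3I/(2(N+1))>\log N$, then*
$$\mathsf F(q^{\rm AB})\ge\big(\sqrt{J'}-\sqrt{\log N}\big)^2-o(1),\qquad \mathsf R(q^{\rm AB})\ge J'-\log N-o(1).$$

Table 1 compares the four samplers. Perplexity ranks $q^{\rm AB}$ far above Euler, and their one-token laws agree. The KL error of $q^{\rm AB}$ is nevertheless larger by a factor $\Omega(N)$.

**Table 1.** Leading terms as $D\to\infty$ and then $N\to\infty$, with $I=\lambda N\log N$ and fixed $\lambda\in(2/3,1)$.

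| Sampler | Reverse error $\mathsf R$ | Log-perplexity gap $\mathsf P$ |
|---|---|---|
| Euler | $\lambda\log N/N$ | $2\lambda\log N$ |
| TR-CIE | $\ge\lambda\log N/N$ | $\ge2\lambda\log N$ |
| Logit Adams–Bashforth | $\ge(3\lambda/2-1)\log N$ | $2\lambda\log N/N$ |
| Anchored extrapolation | $0$ | $0$ |

### 4.3 Remarks

**Remark 4.7 (Pathwise Bounds).** Fu and Fan bound the terminal KL divergence by the divergence between path laws. For a batch containing $m$ edges, the divergence from its true conditional law to any product law is at least its total correlation. This is at least $m\rho^2/2$. By the chain rule, the pathwise divergence of every factorized sampler is at least $DJ$. Near the threshold this is about $D\log N$, so a pathwise argument cannot certify the accuracy in Corollary 4.3.

**Remark 4.8 (Shared Latent Variables).** Theorem 4.1 extends to mixtures of $K$ factorized samplers, with $\log N$ replaced by $\log N+(\log K)/D$. Indeed, mixture weights $w_i$ satisfy $\sum_iw_i^{1-\alpha}\le K^\alpha$, so the right side of (10) below is multiplied by $K^\alpha$. A shared latent variable with $o(D)$ bits does not move the threshold.

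## 5 Conclusion

On the targets (3)–(4), factorized masked samplers have a sharp threshold at $N\log N\approx I$ as $I$ grows. With a constant factor fewer steps, Euler is optimal to leading order. With a constant factor more, a small logit correction samples the whole sequence accurately, while the clamped extrapolation of TR-CIE retains Euler's error. Thus TR-CIE admits no uniform constant-factor improvement over Euler, even with an exact denoiser and a target of full support.

# Appendix

## A Discussions and Future Work

The targets are synthetic, and their vocabulary satisfies $\log V\gg I$. We make no claim about trained models on text or images. The constant $N_0(\lambda)$ given by our proof is very large. For moderate $N$, Theorem 4.1 and Theorem 4.2(a) place the onset of positive per-token error between $I=(N\log N-N+1)/2$ and $I=N\log N$.

The lower bound does not cover remasking or a uniform source, since discarded tokens supply further latent randomness. We also do not know whether the upper bound extends, per token, to every regular graph of large degree.

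## B Proofs

### B.1 Basic Estimates

Let $a,a'=O(\rho)$ and fix a real number $s$. Taylor expansion gives
$$\frac12\sum_{y=\pm1}(1+ay)^{1+s}(1+a'y)^{-s}=1+\frac{s(s+1)}2(a-a')^2+O(\rho^3).\tag{7}$$
Likewise, the KL divergence between signs with means $a$ and $a'$ is $(a-a')^2/2+O(\rho^3)$.

For a schedule $U$, let $\beta_n=|B_n|/D$. Let $M_1(U)$ count the edges joining consecutive batches.

**Lemma B.1.** *Under (4), with probability at least $1-e^{-D}$ for large $D$, the following hold uniformly in $U$:*
$$\frac{\rho^2|E|}{2D}=I+o(1),\qquad\frac{\rho^2M(U)}{2D}=I\sum_n\beta_n^2+o(1),\qquad\frac{\rho^2M_1(U)}{2D}=2I\sum_n\beta_{n-1}\beta_n+o(1).$$

*Proof.* For $S,S'\subseteq[D]$, let $e(S,S')$ count the ordered adjacent pairs in $S\times S'$. It is a sum of independent variables in $[0,2]$. Its variance is at most $2cD$, and its mean is within $c$ of $c|S||S'|/D$.

By Bernstein's inequality, a deviation larger than $c^{2/3}D$ has probability at most $2\exp(-c^{1/3}D/6)$. Take a union bound over the $4^D$ pairs of sets. The claims follow from $\rho^2c=4I$ and
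$$2|E|=e([D],[D]),\qquad 2M=\sum_ne(B_n,B_n),\qquad M_1=\sum_ne(B_{n-1},B_n).\qquad∎$$

### B.2 Lower Bound for All Factorized Samplers

We use two-function hypercontractivity (O'Donnell, 2014, Chapters 9–10). If $\xi,\xi'$ are fair signs with correlation $\tilde\rho\in[0,1]$, then
$$\mathbb E[f(\xi)f'(\xi')]\le\|f\|_s\|f'\|_s\qquad\text{for all }s\ge1+\tilde\rho,\tag{8}$$
where the norms are taken under the uniform law.

**Lemma B.2.** *Let $B$ be a set of masked coordinates containing $m$ edges, and let $\nu$ be a product law on its tokens. For every past $H$ and every $\alpha\in(0,1)$,*
$$\mathcal A_\alpha\big(p(x_B=\cdot\mid H),\nu\big)\le\zeta^m,\qquad\text{where }\zeta=e^{-\alpha(1-\alpha)\rho^2/2}.$$

*Proof.* By Hölder's inequality, taking marginals can only increase $\mathcal A_\alpha$. Keep only the $2m$ signs on edges inside $B$. Relative to the uniform law, the two densities are then $\prod_e(1+\rho Y_e)$ and $\prod_df_d$. Here $f_d$ depends only on the signs of token $d$ and has mean one.

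Write $(1+\rho y)^\alpha=A(1+\tilde\rho y)$ for $y=\pm1$. Then
$$A=\frac{(1+\rho)^\alpha+(1-\rho)^\alpha}2,\qquad\tilde\rho=\tanh(\alpha\operatorname{artanh}\rho)\le\alpha.$$
The coefficients $\binom\alpha j$ are negative for even $j\ge2$, so $A\le1-\alpha(1-\alpha)\rho^2/2\le\zeta$. The affinity equals $A^m\,\mathbb E\prod_df_d^{1-\alpha}$, where the sign pairs on the edges are independent and each has correlation $\tilde\rho$.

Put $s=1/(1-\alpha)\ge1+\tilde\rho$. Choose an edge, fix all other signs, and apply (8). This replaces the functions at its two endpoints by their $L^s$ norms in the removed signs. Each function still depends only on its own token, so we may repeat the step on every edge. By Fubini's theorem, the expectation is at most $\prod_d\|f_d^{1-\alpha}\|_s=1$. ∎

*Proof of Theorem 4.1.* Consider the reference law $p(x)N^{-D}$, under which $U$ is uniform and independent of $x$. It factorizes over steps, with some batch kernels $\pi_n^\circ$ and with value kernels $p(x_{B_n}\mid H_n)$.

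Let $m(B)$ be the number of edges inside $B$. For each past, Lemma B.2 and Hölder's inequality give
$$\sum_B\pi_n^\circ(B)^\alpha\pi_n(B)^{1-\alpha}\,\zeta^{-m(B)}\,\mathcal A_\alpha\Big(p(x_B=\cdot\mid H_n),\bigotimes_{d\in B}\nu_n^d\Big)\le1.$$
Summing from the last step to the first yields
$$\sum_{x,U}\big(p(x)N^{-D}\big)^\alpha q(x,U)^{1-\alpha}\zeta^{-M(U)}\le1.\tag{9}$$
Since $q(x)^{1-\alpha}\le\sum_Uq(x,U)^{1-\alpha}$, we obtain
$$\mathcal A_\alpha(p,q)\le\exp\big(\alpha D[\log N-(1-\alpha)J]\big).\tag{10}$$

Jensen's inequality and $\min(p,q)\le p^\alpha q^{1-\alpha}$ give
$$\mathcal A_\alpha\ge e^{-(1-\alpha)\mathrm{KL}(p\|q)},\qquad\mathcal A_\alpha\ge e^{-\alpha\mathrm{KL}(q\|p)},\qquad\mathcal A_\alpha\ge1-\mathrm{TV}(p,q).\tag{11}$$
The three bounds follow by taking, respectively,
$$1-\alpha=\sqrt{(\log N)/J},\qquad\alpha\downarrow0,\qquad\alpha=\frac{J-\log N}{2J}.$$
Finally, $\min_U\sum_n\beta_n^2\to1/N$, so Lemma B.1 gives $J\to I/N$. ∎

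### B.3 Reduction to a Planted Partition

For Euler and the two logit samplers, the $U_d$ are independent and uniform. Given $G$ and $U$, the output has density $\prod_e(1+a_eY_e)$ relative to the uniform law. We have $a_e=0$ if the endpoints share a batch. Otherwise:

- Euler has $a_e=\rho$.
- Anchored extrapolation has $a_e=\rho N/(N-1)$.
- Logit Adams–Bashforth has $a_e=3\rho/2+O(\rho^3)$ for consecutive batches, and $a_e=\rho$ for the rest.

From here through B.5, $e=\{d,d'\}$ ranges over all pairs of positions. Put $W_e=Y_e$ if $e\in E$, and $W_e=0$ otherwise. Let $P_a$ give mass $1-c/D$ to $0$ and mass $(c/D)(1\pm a)/2$ to $\pm1$. Under the target, $W$ has law $P=\bigotimes_eP_\rho$.

For these samplers the ratio $q/p$ depends only on $W$, and the graph has the same law in each model. By the chain rule, the KL divergences averaged over $G$ equal those between the laws of $W$.

Define
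$$k_e=\frac{N\mathbf 1\{U_d=U_{d'}\}-1}{N-1},\qquad\text{so that}\qquad\mathbb Ek_e=0,\quad\mathbb Ek_e^2=\frac1{N-1}.$$
For $0<\theta\le1$, let $Q_U^\theta=\bigotimes_eP_{\rho(1-\theta k_e)}$ and $Q^\theta=\mathbb E_UQ_U^\theta$. Anchored extrapolation produces $Q^1$.

### B.4 Anchored Extrapolation

**Lemma B.3.** *One can choose $N_0(\lambda)$ so that the following holds. If $(N,I_\theta)$ is admissible, where $I_\theta=\theta^2I$, then $\mu=4I_\theta/(N-1)^2<1$ and*
$$\limsup_D\mathrm{KL}(Q^\theta\|P)\le(N-1)^2\sum_{j\ge3}\frac{\mu^j}{2j}.$$

*Proof.* In case (a), $\mu<1$ because $N\log N-N+1\le(N-1)^2/2$. In case (b), take $N_0$ large enough that $\mu\le1/2$. In both cases $I_\theta\le N\log N$.

Write $L_U=Q_U^\theta/P=\prod_e\ell_e$. Primes refer to an independent schedule $U'$. A direct calculation gives
$$\mathbb E_P[\ell_e\ell'_e]=1+\frac wDk_ek'_e,\qquad\text{where }w=\frac{4I_\theta}{1-\rho^2}.\tag{12}$$

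**Step 1: A typical event.** Fix $\eta\in(0,1/N]$, to be chosen in Step 3, and put $\omega=6\sqrt{\log N}\,D/N$. Let $\mathcal G$ be the event that:

1. every batch of $U$ has size at most $(1+\eta)D/N$; and
2. every subset $S$ of a batch satisfies $\sum_{e\subseteq S}\log\ell_e\le I_\theta|S|^2/D+\omega$.

Draw $U$ uniformly and $W$ from $Q_U^\theta$. By Hoeffding's inequality, condition 1 fails with exponentially small probability.

Assume that it holds, and put $s=(\log N)^{-1/2}$. For a pair inside a batch, (7) gives
$$\mathbb E\ell_e^s=1+\frac{2I_\theta s(s+1)+o(1)}D.$$
By Markov's inequality, condition 2 fails for a given $S$ with probability at most
$$\exp\big(s^2I_\theta|S|^2/D-s\omega+o(D)\big)\le\exp\big(-2D/N+o(D)\big).$$
Here we used $|S|\le2D/N$. There are at most $N2^{2D/N}$ such sets. Since $2\log2<2$, the probability $\delta$ that $\mathcal G$ fails is exponentially small in $D$.

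Put $\tilde L=\mathbb E_U[L_U\mathbf 1_{\mathcal G}]$. Then
$$\mathbb E_P\tilde L^2\le\mathbb E_{U,U'}\Phi,\qquad\text{where }\Phi=\mathbb E_P[L_UL_{U'}\mathbf 1_{\mathcal G}].$$
The event $\mathcal G$ in $\Phi$ refers to $U$.

**Step 2: A bound in terms of overlaps.** Define cells and their normalized sizes by
$$S_{ij}=\{d:U_d=i,\ U'_d=j\},\qquad z_{ij}=N|S_{ij}|/D.$$
If condition 1 fails, then $\Phi=0$. We may therefore assume $z_{ij}\le1+\eta$ in this step and the next.

Let $C$ be the matrix with entries $|S_{ij}|$, and let $\Pi=\mathrm{Id}-\mathbf 1\mathbf 1^\top/N$. Expanding the squared norm shows that
$$\Xi:=D+2\sum_ek_ek'_e=\frac{N^2}{(N-1)^2}\|\Pi C\Pi\|_F^2\le\frac{D^2}{(N-1)^2}\sum_{i,j}\Big(z_{ij}-\frac1N\Big)^2.\tag{13}$$
The inequality holds because $\Pi$ is an orthogonal projection that annihilates constants.

Call a cell *large* if $z_{ij}>1/2$. Inside a cell, $k_e=k'_e=1$, so $\ell'_e=\ell_e$. Use condition 2 to bound the factors of $L_{U'}$ inside large cells. Then drop the indicator, and apply (12) and $1+x\le e^x$ to the other pairs. This gives
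$$\log\Phi\le\frac w{2D}(\Xi-D)-\sum_{\text{large }S}\Big[\frac wD\binom{|S|}2-\frac{I_\theta|S|^2}D-\omega\Big].$$
The cells have total size $D$, and $I_\theta\le w/4$. By (13), we conclude that $\log\Phi\le(D/N)\sum_{i,j}\psi(z_{ij})$, where
$$\psi(z)=\frac{wN}{2(N-1)^2}\Big(z-\frac1N\Big)^2-\mathbf 1\{z>\tfrac12\}\Big(\frac{wz^2}{4N}-6\sqrt{\log N}\Big).\tag{14}$$
The bound also holds with the second term of $\psi$ omitted, since we may declare no cell large.

**Step 3: Comparison with entropy.** Let $\varphi(z)=z\log(Nz)-z+1/N$. The quantity
$$\mathcal K=\frac1N\sum_{i,j}\varphi(z_{ij})$$
is the KL divergence of the empirical law of $(U_d,U'_d)$ from the uniform law on $N^2$ cells. Since $\varphi''(z)=1/z$, Taylor's formula with integral remainder shows that $\varphi(z)/(z-1/N)^2$ is decreasing.

We claim that, for some $\lambda_2<1$ and all large $D$,
$$\Phi\le\exp(\lambda_2D\mathcal K).\tag{15}$$

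In case (a), omit the second term of $\psi$. Then $\psi/\varphi$ is increasing. As $D\to\infty$, its value at $z=1$ tends to $2I_\theta/(N\log N-N+1)<1$. A sufficiently small $\eta$ gives (15).

In case (b), take $\eta=1/N$ and fix $\lambda<\lambda_1<\lambda_2<1$. For large $D$ we have $w\le4\lambda_1N\log N$. Put $v=N^2/(N-1)^2$, and assume $\log N>2$.

For $z\ge1/2$ we have $\varphi(z)\ge z(\log N-2)$. For $1/2<z\le1+1/N$, formula (14) gives
$$\psi(z)\le z\Big[\lambda_1(2v-1)\big(1+\tfrac1N\big)\log N+12\sqrt{\log N}\Big].$$
For $z\le1/2$, the monotonicity above and the bound on $\varphi(1/2)$ give
$$\varphi(z)\ge2(\log N-2)\big(z-\tfrac1N\big)^2,\qquad\text{while}\qquad\psi(z)\le2\lambda_1v\log N\,\big(z-\tfrac1N\big)^2.$$
Thus $\psi\le\lambda_2\varphi$ on $[0,1+1/N]$ once $N\ge N_0(\lambda)$. This proves (15).

Agrawal (2020) shows that the empirical KL divergence $\mathcal K$ of $D$ independent draws from a law on $m$ points satisfies
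$$\mathbb Ee^{tD\mathcal K}\le(1-t)^{-(m-1)}\qquad(0\le t<1).$$
Take $m=N^2$ and $t\in(\lambda_2,1)$. By (15), the variables $\Phi$ are bounded in $L^{t/\lambda_2}$. They are therefore uniformly integrable as $D\to\infty$.

**Step 4: The limiting second moment.** By (12), $\Phi\le\Phi_1:=\prod_e(1+wk_ek'_e/D)$. Expanding the logarithm,
$$\log\Phi_1=\frac w2\Big(\frac\Xi D-1\Big)-\frac{w^2}{2D^2}\sum_e(k_ek'_e)^2+O(1/D).$$
By the multinomial central limit theorem, $N\Pi C\Pi/\sqrt D$ converges to a standard Gaussian on a space of dimension $(N-1)^2$. By the equality in (13), $(N-1)^2\Xi/D$ converges in law to a chi-squared variable $Z$ with $(N-1)^2$ degrees of freedom. By the law of large numbers, $2D^{-2}\sum_e(k_ek'_e)^2\to(N-1)^{-2}$. Hence $\Phi_1$ converges in law to
$$\Phi_\infty=\exp\Big(\frac\mu2Z-(N-1)^2\Big(\frac\mu2+\frac{\mu^2}4\Big)\Big),\qquad\text{with}\qquad\log\mathbb E\Phi_\infty=(N-1)^2\sum_{j\ge3}\frac{\mu^j}{2j}.$$
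For every $R>0$, we have $\Phi\le\min(\Phi_1,R)+\Phi\mathbf 1\{\Phi>R\}$. Letting $D\to\infty$ and then $R\to\infty$, uniform integrability gives $\limsup_D\mathbb E\Phi\le\mathbb E\Phi_\infty$.

**Step 5: Removing the conditioning.** Split $Q^\theta=(1-\delta)Q_{\rm good}+\delta Q_{\rm bad}$ according to $\mathcal G$. By Jensen's inequality,
$$\mathrm{KL}(Q_{\rm good}\|P)\le\log\frac{\mathbb E_P\tilde L^2}{(1-\delta)^2}.$$
Every $\ell_e$ is at most $4$, so $\delta Q_{\rm bad}/P\le4^{D^2}$. It follows that
$$\delta\,\mathrm{KL}(Q_{\rm bad}\|P)\le\delta\big(D^2\log4+\log(1/\delta)\big)\to0.$$
Convexity of KL completes the proof. ∎

*Proof of Theorem 4.2.* Take $\theta=1$ in Lemma B.3. If $\mu\le1/2$, the series is at most $\mu^3/3$, which gives the last assertion. ∎

*Proof of Corollary 4.3.* If $N\log N<I$, Theorem 4.1 gives $\mathbb E_G\mathrm{TV}(p,q)\to1$. Hence $N^\star\log N^\star\ge I$, and $N^\star\ge I/\log I$ for large $I$.

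For the upper bound, fix $\eta>0$ and take $N=\lceil(1+\eta)I/\log I\rceil$. For large $I$, case (b) holds with $\lambda=1/(1+\eta/2)$. The bound (6) tends to zero as $I\to\infty$. Pinsker's inequality then gives $N^\star\le N$. ∎

### B.5 Euler

Let $Q_U^{\rm Eu}$ be Euler's law of $W$ given $U$, and put $Q^{\rm Eu}=\mathbb E_UQ_U^{\rm Eu}$. With $\theta_0=1-1/N$, its edge means are $a_e=\rho\theta_0(1-k_e)$.

**Lemma B.4.** *If $0<\theta\le\theta_0$ and $(N,\theta^2I)$ is admissible, then*
$$\limsup_D\mathsf R(q^{\rm Eu})\le\frac IN-\frac{\theta^2I}{N-1},\qquad\limsup_D\mathsf F(q^{\rm Eu})\le\frac I{N^2}+\frac{(\theta_0-\theta)^2I}{N-1}.$$

*Proof.* **Reverse divergence.** For any mixture $Q=\mathbb E_UQ_U$,
$$\mathrm{KL}(Q\|P)=\mathbb E_U\mathrm{KL}(Q_U\|P)-\mathrm{MI}(U;W),$$
where MI is mutual information. The first term on the right is $(I/N+o(1))D$ for Euler. For $Q^\theta$ it is $(\theta^2I/(N-1)+o(1))D$. By Lemma B.3, the mutual information under $Q^\theta$ is therefore also $(\theta^2I/(N-1)+o(1))D$.

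Suppose $\theta<\theta_0$. Replace each nonzero $W_e$, independently, by a sign with mean $(\theta/\theta_0)W_e+\rho(1-\theta)$. For large $D$ this is a valid channel, and it maps $Q_U^{\rm Eu}$ to $Q_U^\theta$ for every $U$. By data processing, Euler has at least as much mutual information as $Q^\theta$. This proves the first bound. The case $\theta=\theta_0$ follows by letting $\theta\uparrow\theta_0$.

**Forward divergence.** Let $F=\log(P/Q^{\rm Eu})$, and let $f_0$ denote the claimed bound. Draw $U$ uniformly and $W$ from $Q_U^\theta$, and write
$$F=\log\frac P{Q^\theta}+\log\frac{Q^\theta Q_U^{\rm Eu}}{Q^{\rm Eu}Q_U^\theta}+\log\frac{Q_U^\theta}{Q_U^{\rm Eu}}.$$
The exponentials of the first two terms have mean one. Both terms are thus at most $\sqrt D$ with probability tending to one.

Given $U$, the third term is a sum of independent variables, with variance $O(cD\rho^2)=O(D)$. Its conditional mean is
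$$\frac{2I}D\sum_e\Big(\frac1N+(\theta_0-\theta)k_e\Big)^2+o(D).$$
By the law of large numbers, this mean divided by $D$ tends to $f_0$ in probability. Hence, for each $\varepsilon>0$, the event $\mathcal B=\{F\le(f_0+\varepsilon)D\}$ satisfies $Q^\theta(\mathcal B)\to1$.

Data processing gives
$$\mathrm{KL}(Q^\theta\|P)\ge Q^\theta(\mathcal B)\log\frac1{P(\mathcal B)}-\log2.$$
By Lemma B.3, $P(\mathcal B)$ stays bounded away from zero.

Now $F=-\log\mathbb E_U[Q_U^{\rm Eu}/P]$. Changing one $W_e$ changes $F$ by $O(\rho)$. Under $P$, resampling $W_e$ changes it with probability at most $2c/D$. The Efron–Stein inequality gives $\operatorname{Var}_PF=O(D)$. Together with the bound on $P(\mathcal B)$, Chebyshev's inequality gives
$$\mathrm{KL}(P\|Q^{\rm Eu})=\mathbb E_PF\le(f_0+\varepsilon)D+O(\sqrt D).\qquad∎$$

*Proof of Theorem 4.4.* By (3), $\log p$ is a constant plus $\operatorname{artanh}(\rho)\sum_{e\in E}Y_e$. Hence
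$$\mathsf P(q)=\frac{\operatorname{artanh}\rho}D\ \mathbb E_G\sum_{e\in E}(\rho-\mathbb E_qY_e).\tag{16}$$
For Euler each summand is $\rho/N$, so $\mathsf P(q^{\rm Eu})\to2I/N$.

For (i), fix $\lambda'\in(0,1)$ and take $\theta=\sqrt{\lambda'/\lambda}$. Lemma B.4 applies for large $N$. After division by $\log N$, its two bounds tend to $\lambda-\lambda'$ and $(\sqrt\lambda-\sqrt{\lambda'})^2$ as $N\to\infty$. Choose $\lambda'$ close to one.

For (ii), take $\theta=\theta_0$. Both upper bounds then equal $I/N^2$. The matching lower bounds are Theorem 4.5 with $r=0$, whose proof below does not use this theorem. ∎

### B.6 TR-CIE

*Proof of Theorem 4.5.* Fix a graph satisfying Lemma B.1. The remaining graphs have probability at most $e^{-D}$, so they contribute $o(1)$ to (16). Their contribution to the divergences is nonnegative.

Put $T=\rho\sum_{e\in E}(Y_e-\rho)$ and fix $t>0$. We count each edge at the step when its second endpoint is revealed. Condition on $H_n$ and $B_n$.

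The normalizing constant in (2) is at least one, so
$$\nu_n^d/g_n^d\le1+r/2=e^{b^2/2}.$$
This ratio is a function of $g_{n-1}^d/g_n^d$. It therefore depends only on the signs of token $d$ on edges to $B_{n-1}$. All other signs in the batch are independent of these and keep their product law under $g_n$.

By Hoeffding's lemma, an edge from $B_n$ to a batch before $B_{n-1}$ contributes a factor at most $e^{t^2\rho^2/2}$ to the moment generating function of $T$. An edge inside $B_n$ contributes at most $e^{-t\rho^2+t^2\rho^2/2}$.

Suppose $d\in B_n$ has $m_d>0$ neighbors in $B_{n-1}$. Let $T_d$ be the contribution of those edges to $T$, and put $\sigma=\rho\sqrt{m_d}$. For $u\ge1$, Jensen's inequality and the ratio bound give
$$\mathbb E_\nu e^{tT_d}\le\big(e^{b^2/2}\,\mathbb E_{g_n}e^{utT_d}\big)^{1/u}\le\exp\Big(\frac{b^2}{2u}+\frac{ut^2\sigma^2}2\Big).$$
With $u=1+b/(t\sigma)$, this is at most $\exp(bt\sigma+t^2\sigma^2/2)$.

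Iterating these conditional bounds over the steps yields
$$\mathbb E_q\,e^{t(T+\Gamma(U))}\le e^{t^2\rho^2|E|/2},\qquad\text{where }\Gamma(U)=\rho^2M(U)-b\rho\sum_d\sqrt{m_d}.\tag{17}$$

By Cauchy–Schwarz, $\sum_d\sqrt{m_d}\le\sqrt{DM_1(U)}$ and $\sum_n\beta_{n-1}\beta_n\le\sum_n\beta_n^2$. Put $v=I\sum_n\beta_n^2$, so that $v\ge I/N>b^2$. The function $v-b\sqrt v$ is increasing on this range. Lemma B.1 now gives, uniformly in $U$,
$$\frac{\Gamma(U)}D\ge2(v-b\sqrt v)-o(1)\ge\Delta-o(1),\qquad\text{where }\Delta=\frac{2I}N\Big(1-b\sqrt{N/I}\Big)>0.$$

Apply Jensen's inequality to (17) and let $t\downarrow0$. This gives $\mathbb E_qT\le-D(\Delta-o(1))$, and (16) yields the perplexity bound. From (17) and Hoeffding's lemma under $p$, we also have
$$\log\mathbb E_qe^{tT}\le D(-t\Delta+t^2I+o(1)),\qquad\log\mathbb E_pe^{-tT}\le D(t^2I+o(1)).\tag{18}$$

Recall that $\mathrm{KL}(P_1\|P_2)\ge\mathbb E_{P_1}f-\log\mathbb E_{P_2}e^f$ for every $f$. Use $f=tT$ for $\mathrm{KL}(p\|q)$, noting that $\mathbb E_pT=0$. Use $f=-tT$ for $\mathrm{KL}(q\|p)$. Both divergences are at least $D(t\Delta-t^2I-o(1))$. The choice $t=\Delta/(2I)$ gives $\Delta^2/(4I)$ per token, as claimed.

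Finally, take $t=\Delta/(4I)$ in (18). By Markov's inequality, both $q(T\ge-\Delta D/2)$ and $p(T<-\Delta D/2)$ tend to zero. Hence $\mathrm{TV}(p,q)\to1$. ∎

### B.7 Logit Adams–Bashforth

*Proof of Theorem 4.6.* Under any density $\prod_{e\in E}(1+a_eY_e)$, the signs of one token are fair and lie on independent edges. Each token is therefore uniform.

The endpoints of an edge share a batch with probability $1/N$. They lie in consecutive batches with probability $2(N-1)/N^2$. For $q^{\rm AB}$, the summand in (16) is thus
$$\rho\Big(\frac1N-\frac{N-1}{N^2}\Big)+O(\rho^3)=\frac\rho{N^2}+O(\rho^3).$$
For $q^\star$ it is zero. This proves the perplexity claims.

Fix $\alpha\in(0,1)$ and a graph satisfying Lemma B.1. Let $q_U$ be the output law of logit Adams–Bashforth given $U$. By (7) with $s=\alpha-1$,
$$\begin{aligned}\log\mathcal A_\alpha(p,q_U)&=-\alpha(1-\alpha)\frac{\rho^2}2\Big(M(U)+\frac{M_1(U)}4\Big)+o(D)\\&=-\alpha(1-\alpha)ID\Big(\sum_n\beta_n^2+\frac12\sum_n\beta_{n-1}\beta_n\Big)+o(D).\end{aligned}$$
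Set $\beta_{-1}=\beta_N=0$. The last bracket equals
$$\frac12\sum_n\beta_n^2+\frac14\sum_{n=0}^N(\beta_{n-1}+\beta_n)^2\ge\frac1{2N}+\frac1{N+1}\ge\frac3{2(N+1)}.$$
Since $q^{\rm AB}=N^{-D}\sum_Uq_U$, we obtain
$$\mathcal A_\alpha(p,q^{\rm AB})\le N^{\alpha D}\max_U\mathcal A_\alpha(p,q_U)\le\exp\big(\alpha D[\log N-(1-\alpha)J']+o(D)\big).$$
Apply (11) and let $D\to\infty$. Then choose $\alpha$ as in the proof of Theorem 4.1, with $J'$ in place of $J$. ∎
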